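# Programming Softmax Routing: Exponentially Many Recoveries and the Hardness of Predicting Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Deng, and Zeng bound the recovery time of a suppressed expert under hypotheses on its entire recovery path. They also prove that routing with trainable experts has an interior limit. We show that, unless P = PSPACE, neither result can be improved to a general polynomial-time prediction from the initial data. The obstruction is that their common-target square-loss flow can be programmed. Starting from zero logits, polynomially many fixed experts can transfer almost all routing mass according to any exponentially long schedule computed by a polynomial-size circuit. For $n$ affinely independent experts, the worst-case number of recoveries from arbitrarily deep collapse is $2^{\Theta(n)}$. Recovery by a deadline is PSPACE-complete, even when the limiting expert is known. For every fixed positive adaptation rate, it is PSPACE-hard to decide which of two experts holds almost all mass in the interior limit.

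**Keywords:** mixture of experts, softmax routing, routing recovery, gradient flow, computational complexity

## 1 Introduction

A mixture-of-experts router can assign almost no probability to some experts [17]. A suppressed expert *recovers* when its probability returns to a given threshold.

Xu, Deng, and Zeng [1] study this process in a minimal model, where gradient flow fits a softmax mixture of output vectors to one target under square loss. For fixed experts, they identify the limiting face once the loss falls below a barrier. For trainable experts, they prove exponential convergence to an interior routing vector. They obtain logarithmic or power-law recovery times when a recovery coefficient obeys two-sided power bounds along the whole path.

These results leave the interior limit and the recovery path unspecified. Because the fixed-expert loss is a convex quadratic in the routing vector, one might expect both to have simple descriptions. How often can one expert collapse and recover? Can its recovery time be estimated from the initial data? Can the interior limit be located without following the flow?

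**Main results.** We work in the model of [1] without modification.

Routing from zero logits can follow any schedule specified by a Boolean circuit (Theorem 5.1). In particular, $20r+40$ fixed experts suffice for one probability to move from below $\varepsilon$ to above $1-\varepsilon$ at least $2^r$ times. For $n$ affinely independent experts and arbitrary interior initializations, the worst-case number of recoveries from arbitrarily deep collapse lies between
$$2^{\lfloor n/2\rfloor-2}\qquad\text{and}\qquad 2^{n-1}-1$$
(Theorem 5.2).

The flow can also evaluate a quantified Boolean formula and let the answer decide which of two collapsed experts recovers (Theorem 6.2). Recovery by a deadline is therefore PSPACE-complete. Even for the unique optimal expert, it is PSPACE-hard to distinguish a recovery time at most $\sqrt{t_*}$ from one exceeding a given $t_*$. Expert adaptation makes the outcome permanent, so the interior limit is PSPACE-hard to approximate at every fixed positive rate (Corollary 6.4).

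Two mechanisms specific to this model drive the construction. Conservation of the logit sum lets a group of poor experts turn an initially uniform router into an extremely sharp selector. Later, adaptation of the selected expert prevents the fixed-expert optimum from displacing it.

### 1.1 Related work

**Softmax dynamics.** Softmax policy gradient has initialization-dependent rates [3], can need exponential time [4], and escapes poor corners slowly [5]. These results concern the speed of convergence, rather than repeated recovery or the complexity of prediction. Varre, Rofin, and Flammarion [2] use differences of the variables $e^{-q_a}$ to prove polarization under joint training. We use the same variables and the same reinforcing feedback.

**Active-set paths.** Mirror flows on quadratics, initialized near the boundary, have limits described by changing active sets [6, 7]. Berthier and Pillaud-Vivien [7] express the dual dynamics as a subgradient flow. Proposition 6.3 adapts that idea after a time change of the kind studied in [8]. Exponentially long paths are known for Wolfe's minimum-norm-point algorithm [9] and for the lasso [10]. Our hierarchy of scales is in the Klee–Minty tradition of those examples. We need it to control a smooth flow from its uniform initialization, with oscillations of almost full amplitude.

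**Hardness of following an algorithm.** The closest hardness results concern the simplex method [11] and online gradient descent on a designed sequence of examples [12]. Purpose-built differential equations also capture PSPACE [13, 14]. Here the form of the vector field is prescribed, there is a single target, and only the initial expert outputs can be chosen. To our knowledge, neither the recovery counts nor the hardness results were known for this model.

## 2 Problem setup and preliminaries

### 2.1 The routing flow

Let $E_1,\dots,E_n\in\mathbb R^d$ be the rows of $E$, and let $p=\operatorname{Softmax}(q)$. Translate the target to the origin, and put $R=E^\top p$ and $\mathcal L=\|R\|^2$. Gradient flow on $\mathcal L/2$ with adaptation rate $\eta\ge0$ is
$$\dot q_a=-p_a\langle E_a-R,R\rangle,\qquad \dot E_a=-\eta p_aR. \tag{2.1}$$
Write $E^0=E(0)$ and $J=\operatorname{diag}(p)-pp^\top$. We use three facts from [1].

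- **Dissipation** (Sections 2 and 4). The loss is nonincreasing. For $\eta=0$, we have $\dot{\mathcal L}=-2\|JER\|^2$ and $\|\dot p\|\le\|JER\|$. A point is an equilibrium, meaning $JER=0$, exactly when it minimizes $\mathcal L$ on the face spanned by its support.
- **Slow adaptation** (Theorem 4.1). As $\eta\downarrow0$, routing converges uniformly on bounded time intervals to the fixed-expert trajectory.
- **Interior convergence** (Theorem 4.2). For $\eta>0$, we have $\|R(t)\|\le\|R(0)\|e^{-\eta t/n}$, and $p(t)$ has an interior limit $p_\infty$.

The flow with experts $\gamma E^0$ and rate $\eta$ is a time rescaling of the flow with experts $E^0$ and rate $\eta/\gamma^2$.

### 2.2 Reciprocal coordinates

Set $u_a=e^{-q_a}$, $Z=\sum_a1/u_a$, and $s(t)=\int_0^t dt'/Z$. Equation (2.1) conserves $\sum_aq_a$, and
$$\frac{du_a}{ds}=\langle E_a-R,R\rangle,\qquad \prod_au_a=\text{const},\qquad p_a=\frac1{Zu_a},\qquad \frac1Z\le\min_au_a. \tag{2.2}$$

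Suppose $q(0)=0$. While all experts have norm at most $3$, we have $|du_a/ds|\le18$. Since $1/u_a=\prod_{b\ne a}u_b$, it follows that
$$t\le ns(1+18s)^{n-1}. \tag{2.3}$$
The same argument shows that $s(t)\to\infty$ for arbitrary fixed experts and finite initial logits.

## 3 Computation by peak networks

A *peak network* has nodes $k=1,\dots,N$. Node $k$ has a leak $D_k\ge0$ and a rational linear form $\ell_k(x_{-1},x_0,\dots,x_{k-1})$, whose coefficient on $x_0$ is nonpositive. Define $X_{-1}(\tau)=\tau$, $X_0(\tau)=1$, and
$$f_k(\tau)=\ell_k(X(\tau))_+,\qquad X_k(\tau)=\max_{0\le\tau'\le\tau}\{f_k(\tau')-D_k(\tau-\tau')\}. \tag{3.1}$$
Thus $X_k$ starts at zero and falls at rate $D_k$, except when $f_k$ holds it up. This is a one-dimensional Skorokhod reflection.

Let $W\ge1$ bound the sum of the absolute coefficients of every $\ell_k$, and put $H=W^N$. We can rewrite (3.1) as $X_k(\tau)=\max_{h\ge0}\{f_k((\tau-h)_+)-D_kh\}$. By induction, $f_k$ and $X_k$ are $W^k$-Lipschitz, whatever the leaks. We take all leaks in $[0,H]$. Leak $H$ gives $X_k=f_k$, so a node can compute a positive part.

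A *signal* is a linear form in $X$. Fix $L=2^r$, and divide $[0,L]$ into *slots* $[i,i+1]$. Let $\Pi(\tau)=2\operatorname{dist}(\tau,\mathbb Z)$. A signal *carries* a Boolean sequence $\beta$ if it equals $\beta(i)\Pi$ on slot $i$.

**Lemma 3.1 (Circuits).** *A network with $r+1$ nodes has $\Pi$ as a signal on $[0,L]$. Given a Boolean circuit of size $S$ on the binary digits of $i$, a network of size linear in $S+r$ carries all its outputs.*

*Proof.* We use the familiar tent-map folding [15]. Let $A_k=\operatorname{dist}(\tau,2^k\mathbb Z)$. On $[0,L]$,
$$A_{r+1}=\tau,\qquad A_k=A_{k+1}-(2A_{k+1}-2^k)_+\quad(0\le k\le r).$$
This produces $\Pi=2A_0$ with $r+1$ nodes.

Let $i_k$ be the digit of $i$ with weight $2^{k-1}$, so $i_{r+1}=0$. For $1\le k\le r$, the signal $A_{k+1}-A_k$ vanishes on slots with $i_k=i_{k+1}$. On the other slots it is twice the distance to some integer, hence at least $\Pi$. Therefore $(\Pi-A_{k+1}+A_k)_+$ carries the indicator of $i_k=i_{k+1}$.

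If $U$ and $V$ carry two sequences, then $(\Pi-U-V)_+$ carries their NOR. Constantly many such gates per digit recover $i_r,\dots,i_1$, and further gates evaluate the circuit. ∎

It is PSPACE-complete [16] to decide formulas
$$\Phi=\forall i_r\,\exists i_{r-1}\cdots\forall i_2\,\exists i_1\ \psi(i),\qquad r\text{ even}.$$

**Lemma 3.2 (Quantified formulas).** *From $\Phi$ one can construct in polynomial time a peak network with $D_{N-1}=D_N=0$ and $X_{N-1}(L)=1$, such that $X_N(L)\in\{0,1\}$ is the truth value of $\Phi$.*

*Proof.* Give slot $i$ the value $\psi(i)$. Give each aligned block of $2^k$ slots the NOR of the values of its halves. Two NOR levels compute $\forall\exists$, so the whole interval has value $\Phi$.

We construct a signal $V_k$ carrying each block's value on its last slot, and zero on the other slots. Lemma 3.1 supplies $V_0$, and also signals $C_k$ carrying the indicators of these last slots.

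Given $V_{k-1}$, put $h=2^{k-1}$. Add a node $Y$ with input $V_{k-1}-C_k$ and leak $1/(2h)$. The positive part of this input has a pulse exactly on the last slot of each true first half.

Consider the last slot of a block of length $2h$. If the first half is true, its pulse peaked at most $h+1/2$ time units earlier, so $Y\ge1/4$. Otherwise, every earlier pulse ended at least $3h-1\ge2h$ units earlier, so $Y=0$. Hence
$$V_k=(C_k-V_{k-1}-4Y)_+$$
has the required form. Finally, add two nodes of leak zero, with inputs $\Pi$ and $V_r$. ∎

## 4 Simulation by softmax routing

### 4.1 Construction of the experts

Fix a network, a horizon $L=2^r$, and a rational $\varepsilon\in(0,1/2)$. For a small power of two $\rho$, set
$$M=6NH/\varepsilon,\qquad \sigma=\rho^{2N+2},\qquad \mu_{-1}=1/\sigma,\qquad \mu_k=\rho^k\quad(0\le k\le N).$$
Let $e_{-1},\dots,e_N$ be an orthonormal basis. To a linear form $\varphi(x)$ with coefficients $\partial_l\varphi$, associate the vector
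$$E[\varphi]=e_{-1}-\sigma\sum_{k=1}^N\mu_kD_ke_k+\sigma\sum_{l=-1}^N\frac{\partial_l\varphi}{\mu_l}e_l. \tag{4.1}$$

The *regular* experts are $E_a^0=E[\varphi_a]$, of three kinds:

- one **base** expert, with form $0$;
- two **pushers** for each node $k$, with forms $M\rho^{2k}x_k$ and $M\rho^{2k}(x_k-\ell_k(x))$;
- **readouts**, specified later, with coefficients $O(\rho)$ on $x_{-1},x_0$ and $O(\sigma)$ on $x_1,\dots,x_N$.

If there are $m$ regular experts, add $9m$ **ballast** experts equal to $E[0]+e_{-1}+e_0$. Thus $n=10m$. Start from $q(0)=0$.

Routing will favor the regular experts whose forms are smallest. The pushers of node $k$ will therefore become active when $x_k$ falls too low, and their activity will raise it.

**Constants.** Implied constants in $O(\cdot)$, and reciprocals of positive constants denoted by $c$, are independent of $\rho$ and of time. Each is at most $2^{\mathrm{poly}}$ in the description length of the construction, excluding $\rho$. We impose a fixed finite list of smallness conditions, each implied by one of the form $O(\rho^{1/2})\le1$. Thus $\rho=2^{-\mathrm{poly}}$ suffices, and the experts are computable in polynomial time.

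Put
$$t_*=\sigma^{-3n},\qquad \eta_*=\sigma^5/t_*.$$
The *working period* is $[0,\infty)$ when $\eta=0$, and $[0,t_*]$ when $0<\eta\le\eta_*$. Every regular expert starts at $e_{-1}+O(\sigma\rho)$, and $\|R\|\le3$ by dissipation. During the working period we therefore have $\|E_a\|\le3$ and
$$\|E_a-E_a^0\|\le3\sigma^5,\qquad R=(1+B)e_{-1}+Be_0+O(\sigma\rho), \tag{4.2}$$
where $B$ is the total ballast mass.

### 4.2 Sharp selection from uniform routing

Let $\kappa$ be the integral of $B\,ds$ over the working period. Define
$$\lambda(s)=\int_0^sR\,ds',\qquad \tau=\frac{\sigma s}{\kappa},\qquad x_l=\frac{\lambda_l}{\kappa\mu_l}.$$
Write $\pi_k$ for the combined mass of the two pushers of node $k$.

**Lemma 4.1 (Effect of the ballast).** *We have $1/120\le\kappa\le n+2$, and the working period includes $0\le\tau\le L+1$. During the working period,*
$$u_a\ge s/2\ \text{ for ballast }a,\qquad 1/Z\le(2/s)^9, \tag{4.3}$$
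*and regular experts satisfy*
$$u_a-u_b=\kappa\sigma\bigl(\varphi_a(x)-\varphi_b(x)\bigr)+O(\sigma^5s). \tag{4.4}$$
*Moreover:*

- **(P1)** *$x=O(1+\tau)$ and $x_{-1}=\tau+O(\rho(1+\tau))$. For $\tau\ge\rho$, also $x_0=1+O(\rho(1+\tau))$.*
- **(P2)** *For $k\ge1$, $x_k(0)=0$ and $dx_k/d\tau=-D_k+M\pi_k+O(\rho^2)$.*
- **(P3)** *For $\rho\le\tau\le L+1$, $B=O(\sigma)$. In this range, a regular expert has mass $O(\sigma)$ whenever its form exceeds another regular form by at least $\sigma^2$.*

*Finally, all $p_a\le3/n$ when $s\le1/36$, and $x_0\ge c$ when $s\ge1/36$ and $\tau\le\rho$.*

*Proof.* By (2.2) and (4.2),
$$u_a-u_b=\langle E_a^0-E_b^0,\lambda\rangle+O(\sigma^5s).$$
For regular experts this is (4.4). Taking $a$ to be ballast and $b$ the base gives $u_a\ge\lambda_{-1}+\lambda_0-O(\sigma^5s)\ge s/2$.

Since $\prod_au_a=1$, the product over the $m$ regular experts is at most $(2/s)^{9m}$. This proves (4.3), and gives $B\le n(2/s)^{10}$. Hence $\kappa\le n+2$. By (2.3), $\tau=L+1$ is reached at time $O(\sigma^{-n})<t_*$.

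For $s\le1/36$, all $u_a$ lie in $[1/2,3/2]$. Thus $1/(3n)\le p_a\le3/n$ and $\int_0^{1/36}B\,ds\ge1/120$. Integrating (4.2) gives
$$x_{-1}=\tau+O(\sigma(1+\tau)),\qquad x_0=\frac1\kappa\int_0^sB\,ds'+O(\rho\tau).$$
The remaining integral of $B$ after $s$ is $O(s^{-9})$. This proves the assertions about $x_{-1}$ and $x_0$.

For $k\ge1$, equations (4.1) and (4.2) give
$$\frac{dx_k}{d\tau}=\frac{R_k}{\sigma\mu_k}=-D_k+\rho^{-2k}\sum_{a\text{ regular}}p_a\,\partial_k\varphi_a+O(\sigma^4\rho^{-k}).$$
The pushers of node $k$ contribute $M\pi_k$. Earlier pushers contribute zero, while later pushers and readouts contribute $O(\rho^2)$. This proves (P2) and $x=O(1+\tau)$.

For $\rho\le\tau\le L+1$, equation (4.3) gives $B=O(\sigma)$ and $1/Z=O((\sigma/\rho)^9)=O(\sigma^4)$. A gap of $\sigma^2$ in (4.4) gives $u_a\ge c\sigma^3$. Now (P3) follows from $p_a=1/(Zu_a)$. ∎

### 4.3 Tracking over exponentially many slots

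The next lemma uses only (P1)–(P3). Its error grows by a factor per node, and only polynomially with the number of slots.

**Lemma 4.2 (Tracking).** *Let $L'\le L$, and suppose every readout form is at least $-O(\sigma)$ on $[\rho,L']$. Then $x=X+O(\rho)$ on that interval. On every subinterval $I$,*
$$M\int_I\pi_k\,d\tau\le3H|I|+O(\rho). \tag{4.5}$$

*Proof.* Put $z_k=\ell_k(x)_+-x_k$. The smaller pusher form at node $k$ is $-M\rho^{2k}z_k$.

If $z_k\le-\rho$, both pusher forms exceed the base form by at least $\sigma^2$. If $z_k\ge\rho$, one is at most $-\rho^{2k+1}$. In the latter case the base, the readouts, and all later pushers have forms at least $-O(\rho^{2k+2})$. By (P3), for a suitable $\delta$ with $\rho\le\delta=O(\rho)$,
$$z_k\le-\delta\ \Longrightarrow\ M\pi_k\le\delta,\qquad z_k\ge\delta\ \Longrightarrow\ \sum_{l=1}^k\pi_l\ge\tfrac12. \tag{4.6}$$
Choose $\delta\le1$ so that it also bounds the errors in (P1) and (P2) for $\tau\le L$, and bounds $|x_k|+X_k$ on $[0,\rho]$ for $k\ge1$.

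Assume inductively that $|x_l-X_l|\le\omega$ on $[\rho,L']$ for all $l<k$, where $\omega\ge\delta$. Then $|\ell_k(x)_+-f_k|\le W\omega$. Integrating (P2) gives
$$M\int_I\pi_l\,d\tau\le3H|I|+2\omega\qquad(1\le l<k). \tag{4.7}$$

*Upper bound.* Whenever $x_k-X_k\ge(W+1)\omega$, the inequality $X_k\ge f_k$ implies $z_k\le-\delta$. Then $dx_k/d\tau\le-D_k+2\delta$, whereas $dX_k/d\tau\ge-D_k$ almost everywhere. Thus
$$x_k-X_k\le(W+1)\omega+2L\delta.$$

*Lower bound.* On an interval $I$ where $x_k-f_k\le-(W+1)\omega$, we have $z_k\ge\delta$. By (P2), (4.6), and (4.7), the increment of $x_k-f_k$ across $I$ is at least
$$M\int_I\pi_k\,d\tau-3H|I|\ \ge\ (M/2-3Hk)|I|-2N\omega\ \ge\ -2N\omega.$$
Hence $x_k\ge f_k-(W+1+2N)\omega$ on $[0,L']$. For $\tau'\le\tau$, (P2) also gives
$$x_k(\tau)\ge x_k(\tau')-D_k(\tau-\tau')-L\delta.$$
Maximizing over $\tau'$ and using (3.1) yields $x_k\ge X_k-(W+1+2N+L)\omega$.

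By induction, all errors are at most $(W+1+2N+2L)^N\delta=O(\rho)$. Integrating (P2) once more proves (4.5). ∎

## 5 Repeated collapse and recovery with fixed experts

### 5.1 Prescribed routing schedules

**Theorem 5.1 (Programmable routing).** *Let a circuit of size $S$ specify a schedule $j:\{0,\dots,2^r-1\}\to\{1,\dots,k\}$ through $k$ indicator outputs. For every rational $\varepsilon\in(0,1/2)$, there is a set of fixed experts, of size linear in $S+r+k$, whose trajectory from zero logits has times $t_0<t_0'<t_1<t_1'<\cdots$ with*
$$\sum_{h=1}^kp_h(t_i)<\varepsilon,\qquad p_{j(i)}(t_i')>1-\varepsilon\qquad(0\le i<2^r).$$
*For $k=1$, it suffices to use $20r+40$ experts.*

*Proof.* By Lemma 3.1, there are signals $U_h$ carrying the indicators of $j(i)=h$. Let experts $1,\dots,k$ be the readouts
$$\varphi_h=\sigma\bigl(x_0-2U_h(x)\bigr).$$
These forms are $O(\sigma)$ for $\tau\le L$, so Lemma 4.2 applies.

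At $\tau=i+1/8$, every readout form is at least $\sigma/3$. By (P3), their total mass is $O(\sigma)$.

On $I=[i+3/8,i+5/8]$, we have $\varphi_{j(i)}\le-\sigma/3$, and the other readout forms are positive. The base, ballast, and other readouts therefore have total mass $O(\sigma)$. By (4.5), the average pusher mass on $I$ is at most
$$3HN/M+O(\rho)=\varepsilon/2+O(\rho).$$
Hence $p_{j(i)}>1-\varepsilon$ somewhere in $I$.

For $k=1$, take $U_1=\Pi$. Then $N=r+1$ and $m=2r+4$. ∎

The inequalities are strict and concern finitely many times. By slow adaptation and rescaling, the theorem also holds for any prescribed $\eta>0$.

### 5.2 The number of deep recoveries

Fix experts $E$, an index $j$, and $\theta\in(0,1)$. A trajectory has *$K$ recoveries from depth $\delta$* if there are times $t_1<t_1'<\dots<t_K<t_K'$ with $p_j(t_i)\le\delta$ and $p_j(t_i')\ge\theta$. Let $K(E,j,\theta)$ be the supremum of those $K$ for which, for every $\delta>0$, some interior trajectory has this property. The experts stay the same as $\delta$ decreases.

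**Theorem 5.2 (Exponential recovery count).** *For $n$ affinely independent fixed experts,*
$$K(E,j,\theta)\le2^{n-1}-1.$$
*For every $n\ge6$ and $\theta\in(0,1)$, there are such experts and an index $j$ with*
$$K(E,j,\theta)\ge2^{\lfloor n/2\rfloor-2}.$$

*Proof. Upper bound.* The loss is strictly convex on the simplex, so each support has at most one equilibrium. At most $2^{n-1}-1$ equilibria have $p_j=0$.

Choose $\beta>0$ with $2\beta$ smaller than $\theta$ and than every distance between equilibria. On the shells of radii $\beta$ and $2\beta$ around the equilibria, $\|JER\|\ge\gamma$ for some $\gamma>0$. Crossing a shell therefore lowers the loss by at least $2\gamma\beta$.

Around each equilibrium with $p_j=0$, choose an open neighborhood within its $\beta$-ball on which the loss varies by less than $2\gamma\beta$. A trajectory that visits this neighborhood and then reaches $p_j\ge\theta$ can never return to it.

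By compactness, $\|JER\|$ is bounded below on the part of $\{p_j\le\sqrt\delta\}$ outside these neighborhoods, uniformly for small $\delta$. Dissipation bounds the time spent there by a constant independent of the trajectory.

Since $|d\log p_j/dt|$ is bounded, each recovery from depth $\delta$ spends time at least proportional to $\log(1/\delta)$ in $\{p_j\le\sqrt\delta\}$. For small $\delta$, it must therefore visit one of the neighborhoods. Distinct recoveries use distinct neighborhoods.

*Lower bound.* Take the case $k=1$ of Theorem 5.1, with $r=\lfloor n/2\rfloor-2$ and $\varepsilon<1-\theta$. Delete the ballast, and duplicate the base if $n$ is odd. Give each expert a new private coordinate equal to $\sigma^3$. The $n$ experts are now linearly independent.

Set $\kappa=1$ and redefine $x_0=1+\lambda_0$. All forms are nonnegative at $x(0)=X(0)$. For small $\nu>0$, initialize the logits by
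$$u_a(0)=\nu+\sigma\varphi_a(x(0)).$$
Equation (4.4) still holds, because the private coordinates contribute $O(\sigma^6s)$. Properties (P1) and (P2) follow as before with $B=0$.

All $u_a(0)$ are at most one, and the base has $u_a(0)=\nu$. Thus (2.2) gives $1/Z\le\nu^{1/n}$ at all times. For $\nu\le\sigma^{4n}$, property (P3) follows with the stronger bound $O(\nu^{1/n}/\sigma^3)$.

The proof of Theorem 5.1 now gives $2^r$ recoveries from this depth. Let $\nu\downarrow0$ with the experts fixed. ∎

## 6 Hardness of predicting recovery and the interior limit

### 6.1 Persistence under expert adaptation

**Lemma 6.1 (A dominant optimal expert stays dominant).** *Let $\eta>0$ be smaller than a suitable inverse polynomial in $n$. Suppose that at some time, for an index $w$ and all $a$,*
$$\|E_a\|\le3,\qquad \langle E_a-E_w,E_w\rangle\ge0,\qquad 1-p_w\le\eta^{3/5}.$$
*Then $1-p_w\le2\eta^{3/5}$ at all later times.*

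*Proof.* Shift that time to zero and put $\beta=\eta^{3/5}$. In this proof, implied constants are polynomial in $n$. We have $\|R(t)\|\le3e^{-\eta t/n}$. The experts remain bounded because $\frac d{dt}\|E\|_{\mathrm F}^2=-2\eta\|R\|^2$.

Work up to the first time at which $1-p_w=2\beta$. For $a\ne w$, integrating (2.1) gives $E_a(t)=E_a(0)+O(\beta)$. Also $\dot E_w=-\eta E_w+O(\eta\beta)$. With $\alpha=e^{-\eta t}$, both $E_w(t)$ and $R(t)$ therefore equal $\alpha E_w(0)+O(\beta)$. Hence
$$\langle E_a-R,R\rangle=\alpha\langle E_a(0)-E_w(0),E_w(0)\rangle+\alpha(1-\alpha)\|E_w(0)\|^2+O(\beta)\ge-O(\beta).$$
The same inner product is $O(e^{-\eta t/n})$ in absolute value. Thus
$$\dot q_a\le O(\beta)\min\{\beta,e^{-\eta t/n}\}\le O(\beta^{11/6})e^{-\eta t/(6n)}.$$

Each $q_a$ with $a\ne w$ increases by at most $O(\eta^{1/10})$. By conservation of the logit sum, $q_w$ decreases by at most $O(\eta^{1/10})$. For small $\eta$, the odds $(1-p_w)/p_w$ grow by a factor at most $3/2$, so $1-p_w$ cannot reach $2\beta$. ∎

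### 6.2 A formula decides which expert recovers

**Theorem 6.2 (Encoding a quantified formula).** *Fix a rational $\varepsilon\in(0,1/2)$. From $\Phi$ one can compute in polynomial time rational experts of norm at most $3$, indices $\mathsf T,\mathsf F$, and positive rationals $t_*,\eta_*$ with the following properties.*

*Let $w\in\{\mathsf T,\mathsf F\}$ match the truth value of $\Phi$, and let $w'$ be the other index. Start from zero logits, with $\eta\in\{0\}\cup[\eta_*/4,\eta_*]$.*

1. *Both $p_{\mathsf T}$ and $p_{\mathsf F}$ fall below $2^{-n}$ before either exceeds $\varepsilon$.*
2. *We have $p_w\ge1-\varepsilon$ on $[\sqrt{t_*},t_*]$, and $p_{w'}\le\varepsilon$ on $[0,t_*]$.*
3. *If $\eta>0$, or if $\Phi$ is false, both bounds in item 2 persist for all $t\ge t_*$.*
4. *If $\eta=0$, the vertex $\mathsf F$ is the unique loss minimizer and $p_{\mathsf F}(t)\to1$, whatever the truth value.*

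*Proof.* Use the network of Lemma 3.2, adding dummy variables so that $N\ge1/\varepsilon$. Apply Section 4 with two readouts:
$$\varphi_{\mathsf F}=\rho(Lx_0-x_{-1}),\qquad \varphi_{\mathsf T}=\varphi_{\mathsf F}+\sigma^5v,\qquad v=x_{N-1}-2x_N.$$
Then $n=10(2N+3)\ge50$. Call the base and pushers the *core*. By (P1), core forms are $O(\rho^2(1+\tau))$, and
$$\varphi_{\mathsf F},\ \varphi_{\mathsf T}=\rho(L-\tau)+O(\rho^2(1+\tau))\qquad(\tau\ge\rho). \tag{6.1}$$

Put $\tau_\pm=L\pm\sqrt\rho$, and let $s_+,t_+$ correspond to $\tau_+$. Then $c/\sigma\le s_+=O(1/\sigma)$, and (2.3) gives $t_+=O(\sigma^{-n})<\sqrt{t_*}$. Steps 1–3 take place in the working period.

**Step 1: The readouts stay suppressed during the computation.** For $s\le1/36$, both readouts have mass at most $3/n\le\varepsilon$.

For $s\ge1/36$ and $\tau\le\tau_-$, both readout forms exceed every core form by $c\rho^{3/2}$. This follows from $x_0\ge c$ when $\tau\le\rho$, and from (6.1) afterwards. By (4.4), each readout has less mass than each of the $2N+1$ core experts. Its mass is therefore at most $\varepsilon$. At $\tau=1$, (P3) bounds it by $O(\sigma)<2^{-n}$. This proves item 1.

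Lemma 4.2 applies through $\tau_-$, and node velocities are $O(1)$ by (P2). Hence, on $[\tau_-,\tau_+]$,
$$v=\begin{cases}1+O(\sqrt\rho),&\Phi\text{ false},\\-1+O(\sqrt\rho),&\Phi\text{ true}.\end{cases} \tag{6.2}$$

**Step 2: The core collapses and the answer is retained.** For $\tau\ge\tau_+$, we have $\tau-L\ge\sqrt\rho\,\tau/(L+1)$. Equations (4.4) and (6.1) give, for core $a$,
$$u_a\ge u_a-u_{\mathsf F}\ge c\rho^{3/2}\sigma^2s-O(\sigma^5s)\ge\sigma^3s. \tag{6.3}$$
Ballast experts satisfy the final bound too. By (4.3), the total mass $Q$ outside the readouts obeys
$$\int_{s\ge s_+}Q\,ds=O(\sigma^{-3}s_+^{-9})=O(\sigma^6). \tag{6.4}$$

The last two leaks are zero, so $E^0_{\mathsf F}$ vanishes in coordinates $N-1$ and $N$. The difference $E^0_{\mathsf T}-E^0_{\mathsf F}$ is supported on these coordinates and has norm $O(\rho\sigma^5)$. By (4.2), the corresponding coordinates of $R$ are $O(Q+\sigma^5)$.

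After $s_+$, the value of $v$ thus changes by $O(\rho^{-N}(\sigma^6+\sigma^5s))$. Consequently, (6.2) persists while $s\le\sigma^{-4}$.

**Step 3: The answer selects a readout.** By (2.1),
$$E_{w'}(t)-E_w(t)=E^0_{w'}-E^0_w+\eta\int_0^t(p_w-p_{w'})R\,dt'. \tag{6.5}$$
By (4.2), any two residuals in the working period have inner product in $[1/2,6]$.

Fix a time with $\tau\ge\tau_-$ and $s\le\sigma^{-4}$. Suppose that $p_w\ge p_{w'}$ from $t_+$ until that time, which is vacuous before $t_+$. Take the inner product of (6.5) with $R(t)$ and integrate in $s$. Using (6.2), we obtain
$$u_{w'}-u_w\ \ge\ \langle E^0_{w'}-E^0_w,\lambda\rangle-6\eta t_+s\ \ge\ \tfrac12\kappa\sigma^6-O(\sigma^{2n+1})\ \ge\ \sigma^7.$$
This gives $p_w>p_{w'}$ strictly, so by continuity the supposition never fails.

Since $1/Z=O(\sigma^9)$, we have $p_{w'}=O(\sigma^2)$ throughout this range. Together with (6.3), we also have
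$$u_a\ge\sigma^7\quad(a\ne w),\qquad 1-p_w=O(\sigma^2)\qquad(s_+\le s\le\sigma^{-4}). \tag{6.6}$$

It remains to show that $s(t_*)<\sigma^{-4}$. Otherwise, on $[\sigma^{-4}-1,\sigma^{-4}]$, every core expert has $u_a\ge1$, and
$$Z\ge\frac1{u_w}=\prod_{a\ne w}u_a\ge\sigma^7(s/2)^{9n/10}\ge4^{-n}\sigma^{7-18n/5}>t_*.$$
Crossing this unit interval would take longer than $t_*$, a contradiction. This proves item 2.

**Step 4: Fixed experts.** For core $a$, the vector $E_a^0-E^0_{\mathsf F}$ has coordinate $\sigma^2(\rho+O(\rho^2))$ along $e_{-1}$. Its other coordinates are $O(\sigma\rho)$, and $E^0_{\mathsf F}=e_{-1}+O(\sigma\rho)$. Therefore
$$\langle E_a^0-E^0_{\mathsf F},E^0_{\mathsf F}\rangle\ge\sigma^2\rho/2. \tag{6.7}$$
For ballast, the left side is $1+O(\sigma)$, so (6.7) holds there too. For $a=\mathsf T$ it is zero, and $E^0_{\mathsf T}\ne E^0_{\mathsf F}$. Thus the vertex $\mathsf F$ uniquely minimizes the fixed-expert loss.

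Let $\eta=0$. By (2.2),
$$du_{\mathsf F}/ds\le\tfrac12\bigl(\|E_{\mathsf F}\|^2-\mathcal L\bigr).$$
Since $u_{\mathsf F}>0$ and $s\to\infty$, the nonincreasing loss converges to its minimum. This proves item 4.

Suppose also that $\Phi$ is false. Expert $\mathsf F$ contributes zero to $dv/d\tau$, and expert $\mathsf T$ contributes
$$p_{\mathsf T}\,\sigma^5\bigl(\mu_{N-1}^{-2}+4\mu_N^{-2}\bigr)\ge0.$$
By (6.4), all other experts change $v$ by $O(\rho)$ in total after $s_+$. Thus $v\ge1/2$ and $u_{\mathsf T}-u_{\mathsf F}=\kappa\sigma^6v\ge\sigma^7$ at all later times. Hence (6.6) holds for every $s\ge s_+$, proving item 3 in this case.

**Step 5: Trainable experts.** Let $\eta\in[\eta_*/4,\eta_*]$. Since $p_a\,dt=ds/u_a$, equation (6.6) gives
$$\int_0^{t_*}(1-p_w)\,dt\le t_++n\sigma^{-11}=O(\sigma^{-n}). \tag{6.8}$$
There is therefore a time $t_\dagger\in[t_*/2,t_*]$ with
$$1-p_w(t_\dagger)=O(\sigma^{2n})\le\eta^{3/5}.$$
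The last inequality uses $\eta^{3/5}\ge\sigma^{9n/5+3}/4$ and $n\ge50$.

We check that $w$ is an optimal vertex for the experts at $t_\dagger$. For $a$ outside the readouts, (4.2) and (6.7) give
$$\langle E_a-E_w,E_w\rangle\ge\sigma^2\rho/2-O(\sigma^5)>0.$$
For $w'$, use (6.5) and (6.8). We have $p_w-p_{w'}\ge1-2(1-p_w)$ and $\langle R(t),E_w(t_\dagger)\rangle\in[1/2,3]$, so
$$\langle E_{w'}-E_w,E_w\rangle\ge-O(\rho\sigma^5)+\eta\bigl(t_\dagger/2-O(\sigma^{-n})\bigr).$$
This is positive because $\eta t_\dagger/2\ge\sigma^5/16$. Lemma 6.1 now completes item 3. ∎

### 6.3 Complexity of prediction

**Proposition 6.3 (Polynomial-space simulation).** *Given rational fixed experts, a positive rational $p(0)$, a deadline $t_{\max}$ in binary, and a rational accuracy, one can approximate $\max_{t\le t_{\max}}p_j(t)$ to that accuracy in polynomial space.*

*Proof.* Normalize the logits so that $u_a(0)=1/p_a(0)$, and put $P=\prod_au_a(0)$. Let $\Psi(\lambda)$ be the largest $\nu$ such that
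$$u(0)+E\lambda-\nu\mathbf1\in\Bigl\{u>0:\prod_au_a\ge P\Bigr\}.$$
The set on the right is convex, so $\Psi$ is concave. By (2.2), the trajectory satisfies $u=u(0)+E\lambda-\Psi(\lambda)\mathbf1$ with $\lambda=\int R\,ds$.

Differentiating the product constraint gives $\nabla\Psi=E^\top p$. Thus $d\lambda/ds=\nabla\Psi(\lambda)$. By concavity, the distance between two solutions of this equation is nonincreasing.

Since $Z\ge P^{-1/n}$, it suffices to integrate to $s=Pt_{\max}$. As $\nabla\Psi$ is bounded by the expert norms, all relevant $\lambda$ lie in a ball of radius $2^{\mathrm{poly}}$. On such a ball, $u_a\le2^{\mathrm{poly}}$, and the product constraint gives $u_a\ge2^{-\mathrm{poly}}$. Hence $p$, $Z$, and $\nabla\Psi$ have Lipschitz constants $2^{\mathrm{poly}}$. Bisection for $\Psi$ evaluates them to polynomially many bits.

Run Euler's method with step $h$ and rounding error at most $h^2$ per step. The local error is $2^{\mathrm{poly}}h^2$. Because the exact flow is nonexpansive, these errors add, giving global error $2^{\mathrm{poly}}h$.

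A Riemann sum recovers $t=\int Z\,ds$ with the same form of error bound, and $p$ is $2^{\mathrm{poly}}$-Lipschitz in $t$. Thus $h=2^{-\mathrm{poly}}$ suffices. Only the current state, time, step counter, and running maximum need to be stored. ∎

**Corollary 6.4 (Limits of prediction).** *Fix a rational $\varepsilon\in(0,1/2)$ and a threshold $\theta\in(\varepsilon,1-\varepsilon]$. Consider the following promise problems, with rational experts, zero target, and zero initial logits.*

1. *For fixed experts, deciding whether $p_j$ reaches $1-\varepsilon$ or stays at most $\varepsilon$ through a given deadline is PSPACE-complete. Without a deadline, it is PSPACE-hard.*
2. *For fixed experts, let $T_\theta$ be the first time at which $p_j\ge\theta$. Given $t_*$, distinguishing $T_\theta\le\sqrt{t_*}$ from $T_\theta>t_*$ is PSPACE-hard. This holds even when all expert norms are at most $3$, the vertex $j$ is uniquely optimal, and $p_j(t)\to1$.*
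3. *For every fixed $\eta>0$, distinguishing $(p_\infty)_j\ge1-\varepsilon$ from $(p_\infty)_j\le\varepsilon$ is PSPACE-hard.*

*Proof.* For item 1, apply Theorem 6.2 with $j=\mathsf T$ and deadline $t_*$ or no deadline. Proposition 6.3 gives membership when there is a deadline. For item 2, take $j=\mathsf F$. For item 3, take $j=\mathsf T$ and multiply the experts by a power of two $\gamma$ with $\eta/\gamma^2\in[\eta_*/4,\eta_*]$. This preserves polynomial bit length. ∎

## 7 Discussion and conclusions

Knowing the selected face gives little control over the path to it. With fixed experts, every instance in Theorem 6.2 converges to a known optimal vertex, yet deciding whether another expert recovers along the way is PSPACE-hard. Unless P = PSPACE, the pathwise hypotheses of [1, Theorem 5.2] cannot be replaced by a polynomial-time procedure that estimates every recovery time within a constant factor.

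Adaptation can preserve the outcome of this transient. The interior limit of [1, Theorem 4.2] is approached exponentially fast. Nevertheless, approximating one of its coordinates within any fixed additive error below $1/2$ is PSPACE-hard. Under the same complexity assumption, no efficiently solvable variational principle describes that limit in general.

These are worst-case statements about the continuous flow. The constructions use exponentially separated scales, encoded with polynomially many bits, and make no claim about typical trained networks. We have not determined the exponential base of the deep-recovery count, which lies between $\sqrt2$ and $2$. We also leave open whether deadline-free recovery and prediction of the trainable limit belong to PSPACE.
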